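\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A sharp threshold for the existence of bounded orthonormal systems robust to unknown errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
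\maketitle

\begin{abstract}
When the noise level is underestimated, the known $\ell^2$ recovery guarantees for quadratically constrained basis pursuit in a bounded orthonormal system multiply the excess noise by a polylogarithmic factor. We determine how small the bound $K$ of a system can be if this factor is to disappear. For $m$ random samples of $s$-sparse vectors in $\mathbb{C}^N$, the threshold is $K-1\sim2\sqrt{s\ln(N/m)/m}$. Below it, for every system with vanishing distortion, there is with high probability a sparse signal for which an error in a single sample is amplified by at least a constant times $\sqrt{\ln(N/m)}$. Above it, we construct a system, depending on $N$, $m$, and $s$, with bounded amplification for all signals and all errors. The result is asymptotic and assumes $\ln N\ll s$, $s\ln N\ll m\ll\sqrt N$, and $m\le sN^{o(1)}$. We also prove lower bounds of order $\sqrt{\ln N}$ for the Fourier and Chebyshev systems, and of order $\sqrt{\ln m\ln N}$ for the Walsh system and the worst minimizer, when $m$ lies between suitable powers of $\ln N$ and of $N$.
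\end{abstract}

\section{Introduction}

Compressed Sensing (CS) aims to reconstruct a sparse vector $\bx\in\mathbb{C}^N$ from $m\ll N$ measurements
\[
\mathbf{y}=\bA\bx+\bn,
\]
where $\bn\in\mathbb{C}^m$ collects noise and model errors. We study the Quadratically Constrained Basis Pursuit (QCBP) decoder
\begin{equation}\label{eq:QCBP}
\hat\bx(\eta)\in\arg\min_{\bz\in\mathbb{C}^N}\|\bz\|_1\quad\text{s.t.}\quad\|\bA\bz-\mathbf{y}\|_2\le\eta .
\end{equation}
Its classical theory \cite{FR} needs $\|\bn\|_2\le\eta$, which the user can rarely verify. Brugiapaglia, Adcock, and Archibald \cite{BAA,BA} dropped this assumption for random sampling from a Bounded Orthonormal System (BOS). For systems of small distortion and $m\approx s\mathcal{L}$ somewhat below $\sqrt N$, they proved the estimate in probability
\begin{equation}\label{eq:BAA}
\|\hat\bx(\eta)-\bx\|_2\lesssim\frac{\sigma_s(\bx)_1}{\sqrt s}+\eta+\mathcal{L}^{\frac12}\max\{\|\bn\|_2-\eta,0\}.
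\end{equation}
Here $\sigma_s(\bx)_1$ is the $\ell^1$ distance from $\bx$ to the $s$-sparse vectors, and $\mathcal{L}$ is polylogarithmic in $N$ and $s$. The presence of $\mathcal{L}^{1/2}$ is one of the open problems listed in \cite{BAA}.

Earlier guarantees of this kind rest on the quotient property. It gives a constant in place of $\mathcal{L}^{1/2}$ for Gaussian, Weibull, and other matrices with unbounded entries \cite{Woj,Fou,KKR}, and it gives $\sqrt{\ln(N/m)}$ for Bernoulli matrices \cite{DPW,KKR}. For a BOS with bound $K$, the quotient is at least $\sqrt{m/s}/K$ \cite{BA}. This limits the method of proof, but it does not bound the $\ell^2$ error from below. Experiments in \cite{KKR} do show larger errors for Bernoulli matrices under concentrated noise. Lower bounds for $\ell^1$-minimization under random noise are known for Gaussian designs \cite{WDY} and for denoising \cite{BPY}. One can also avoid the factor by changing the decoder \cite{ABB}.

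Here we show that the answer for QCBP depends on $K$, and changes abruptly. Set
\[
L:=\ln(N/m),\qquad\kappa:=\sqrt{sL/m},
\]
and fix $\delta\in(0,2]$. In the regime stated in the abstract, Theorem~\ref{thm:main} gives the following dichotomy.
\begin{itemize}
\item If $K\le1+(2-\delta)\kappa$, then for \emph{every} BOS with vanishing distortion, $\mathcal{L}^{1/2}$ cannot be replaced in \eqref{eq:BAA} by anything smaller than $\frac\delta4\sqrt L$.
\item If $K\ge1+(2+\delta)\kappa$, then for \emph{some} BOS with vanishing distortion, $\mathcal{L}^{1/2}$ can be replaced by a constant depending only on $\delta$.
\end{itemize}
Thus $K=1$, the most favorable value in the usual sampling bounds, always forces a logarithmic loss, while $K=1+o(1)$ need not. The lower bound assumes neither independent columns nor a group structure.

A larger $K$ does not by itself remove the loss. For the Fourier and Chebyshev systems considered in \cite{BAA}, a constant function with one corrupted sample already produces it, in the ranges of $m$ given in Theorem~\ref{thm:FC}.

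\section{Tools from compressed sensing and probability}

Limits are taken as $N\to\infty$, and every object may depend on $N$ unless it is called fixed. The abbreviation w.h.p.\ means with probability tending to one. We write $[k]=\{1,\dots,k\}$, and $\avg$ denotes the arithmetic mean over a finite set. The letters $c,C$ denote positive constants, universal unless stated otherwise.

\subsection{Bounded orthonormal systems}

\begin{defn}[BOS, sampling matrix, distortion]
Functions $\phi_1,\dots,\phi_N$ on a probability space $(\mathcal{D},\nu)$ form a BOS with constant $K$ if they are orthonormal and $|\phi_j|\le K$. For independent samples $\tau_1,\dots,\tau_m$ from $\nu$, put
\[
B_{kj}=\phi_j(\tau_k),\qquad\bA=\bB/\sqrt m,\qquad
\xi=\E\max_{k\in[m]}\Big|\avg_{j\in[N]}|\phi_j(\tau_k)|^2-1\Big| .
\]
The number $\xi$ is the distortion parameter of \cite{BAA}.
\end{defn}

Note that $\xi=0$ if $K=1$. The hypothesis behind \eqref{eq:BAA} is $\xi\lesssim\min\{1,\sqrt{m^2\ln(m)/N}\}$.

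\subsection{Two probabilistic estimates}

We use the matrix deviation inequality \cite{LMPV}. Let a real matrix $\mathbf{M}$ have $m$ independent isotropic rows whose subgaussian norms are bounded by a universal constant. Let $T=-T$ be a set of unit vectors, with Gaussian width $\mathrm{w}(T)=\E\sup_{\bh\in T}\langle\mathbf{g},\bh\rangle$. Then, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:dev}
\sup_{\bh\in T}\big|\|\mathbf{M}\bh\|_2-\sqrt m\big|\le C(\mathrm{w}(T)+t).
\end{equation}

We also use the $\varepsilon$-net theorem \cite{HW,BEHW}. Draw $n\ge\max\{d+1,8/p\}$ independent points from a distribution on $\mathbb{R}^d$. The probability that some closed half-space of measure greater than $p$ contains none of them is at most
\begin{equation}\label{eq:net}
2\big(2en/(d+1)\big)^{d+1}\,2^{-pn/2}.
\end{equation}

\section{Robustness analysis}

This section contains the statements. All proofs are given in Section~\ref{sec:proofs}.

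\subsection{Amplification of a single corrupted sample}

Suppose that only the first sample is corrupted. If the entries of the first row have nearly equal moduli, many vectors explain the corruption at nearly the same $\ell^1$ cost. QCBP prefers those that also cancel part of $\bx$. To build such a vector, we need nonnegative combinations of columns with prescribed values on the other rows. We obtain them from classical Riesz products, analyzed by a truncated second moment argument.

\begin{prop}[Truncated Riesz products]\label{prop:riesz}
Fix $q>0$, and let $H,W\ge1$. For $j$ in a finite set $I$, let $\chi_j:\mathcal{D}\to\mathbb{C}$, $u_j:\mathcal{D}\to\mathbb{R}$, and $t_j\ge0$ satisfy
\[
|\chi_j|\le2,\qquad\E u_j=0,\qquad m\,\E u_j^2\le2H,\qquad\max_j\|u_j\|_\infty\to0,\qquad\avg_jt_j^2\le1 .
\]
Assume that $\E|\sum_ja_j\chi_j|^2\le2\|\ba\|_2^2$ and $\E(\sum_ja_ju_j)^2\le\|\ba\|_2^2$ for all $\ba\in\mathbb{R}^I$. Define
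\begin{equation}\label{eq:Delta}
p_j=\frac{t_j}{|I|}\min\Big\{\prod_{k=2}^m(1+u_j(\tau_k)),\,W\Big\},\qquad
\Delta=\Big(\frac{e^{(1+2q)H}}{W}\Big)^q+\frac{HWm}{|I|}.
\end{equation}
Then, for large $N$, the $p_j$ are nonnegative and
\[
\E\Big|\sum_jp_j-\avg_jt_j\Big|^2+\sum_{k=2}^m\E\Big|\sum_jp_j\chi_j(\tau_k)-\avg_jt_ju_j(\tau_k)\chi_j(\tau_k)\Big|^2\le C_qH\Delta .
\]
\end{prop}

Now take a BOS with $K\le2$ and condition on $\tau_1$. Multiplying each $\phi_j$ by a unimodular number is a change of variables in \eqref{eq:QCBP} that preserves all the norms involved. We may therefore assume $\phi_j(\tau_1)\ge0$. Given $J\subseteq[N]$ and an angle $\theta$, identify $\mathbb{C}$ with $\mathbb{R}^2$ and put
\[
I=J\times\{+,-\},\qquad\chi_{(j,\pm)}=e^{\pm\ii\theta}\phi_j,\qquad
\bQ(\tau)=\avg_{j\in I}\chi_j(\tau)\chi_j(\tau)^T\in\mathbb{R}^{2\times2}.
\]
The small rotation keeps $\bQ$ invertible for systems that are real or nearly real.

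\begin{prop}[Criterion for amplification]\label{prop:crit}
Fix $\alpha\in(0,\frac12)$ and $q>0$. Let $S\subseteq[N]$, $|S|=s$, and $f=\avg_{j\in S}\phi_j$. Suppose that $b\ge\frac12$, $\gamma>0$, $H,W\ge1$, and $v:\mathcal{D}\to\mathbb{R}^2$ satisfy:
\begin{enumerate}
\item[(a)] $\phi_j(\tau_1)\ge b$ for $j\in J$, and $m^2=o(|J|)$;
\item[(b)] w.h.p., $\tr\bQ(\tau_k)\ge\frac12$ and $\bQ(\tau_k)v(\tau_k)=-\gamma f(\tau_k)$ for all $2\le k\le m$;
\item[(c)] $\|v\|_\infty\to0$ and $m\int v^T\bQ v\,d\nu\le2(1-2\alpha)^2H$;
\item[(d)] $\gamma\to0$ and $\theta^2+H\Delta=o(\gamma)$, with $\Delta$ as in \eqref{eq:Delta}.
\end{enumerate}
Let $\bx=-\mathbf{1}_S$ and $\bn=K\be_1/\sqrt m$. Then w.h.p., for all $0\le\eta\le\|\bn\|_2$, problem \eqref{eq:QCBP} is feasible and every minimizer obeys
\begin{equation}\label{eq:crit}
\|\hat\bx(\eta)-\bx\|_2\ge\frac{\Gamma-o(\gamma)}{2K}\sqrt{\frac ms}\,(\|\bn\|_2-\eta),\qquad
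\Gamma:=\gamma+\frac{\gamma f(\tau_1)-(K-b)}{b}.
\end{equation}
\end{prop}

\subsection{A graded system}

To suppress this effect, we break the ties between columns. A few columns get slightly larger entries, so that a concentrated error is cheapest to explain with those few.

\begin{defn}[Graded system]\label{def:graded}
Fix a small $\alpha>0$, put $\beta=\alpha^4/8$, and let $K=1+\epsilon$ with $0<\epsilon\to0$. The \emph{level} of $j\in[N]$ is $\ell_j=\max\{1,\lceil\ln(j/(\beta m))\rceil\}$. Set
\[
R=\ell_N,\qquad K_j=K-\epsilon\sqrt{\ell_j/R}\in[1,K],\qquad\mathbb{U}=\{\pm1,\pm\ii\}.
\]
Let $X_1,\dots,X_N$ be independent, where $X_j$ takes each value in $\mathbb{U}$ with probability $1/(4K_j^2)$ and is zero otherwise. The graded system is $\phi_j=K_jX_j$.
\end{defn}

This is a BOS with constant $K$. Since $\avg_j|\phi_j|^2$ has variance at most $C/N$, its distortion satisfies $\xi\le C\sqrt{m/N}$. We use the norms
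\[
\|\bh\|_\gr=\sum_j\sqrt{\ell_j}\,|h_j|,\qquad
\|\br\|_*=\min\Big\{\sum_{\boldsymbol\zeta\in\mathbb{U}^m}|c_{\boldsymbol\zeta}|:\ \br=\sum_{\boldsymbol\zeta\in\mathbb{U}^m}c_{\boldsymbol\zeta}\boldsymbol\zeta,\ c_{\boldsymbol\zeta}\in\mathbb{C}\Big\}.
\]
The convex hull of $\mathbb{U}^m$ is a product of squares and contains $(\mathbb{U}\cup\{0\})^m$. Hence $\|\br\|_*\le\sqrt2\|\br\|_\infty$, and
\begin{equation}\label{eq:star}
\|\bB\bh\|_*\le\sum_jK_j|h_j|=K\|\bh\|_1-\frac{\epsilon}{\sqrt R}\|\bh\|_\gr .
\end{equation}

\begin{prop}[Geometry of the graded system]\label{prop:graded}
Let $s\ln N=o(m)$ and $m=o(\sqrt N)$, and let $\alpha$ be smaller than a universal constant. There are universal constants $C_1,C_2$, and constants $C_3,c>0$ depending on $\alpha$, such that for large $N$ the following hold with probability at least $1-e^{-cm}$.
\begin{enumerate}
\item[(P1)] $\sqrt m\|\bh\|_2\le C_1(\|\bB\bh\|_2+\|\bh\|_\gr)$ for all $\bh\in\mathbb{C}^N$.
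\item[(P2)] $\sqrt m\|\bh_S\|_2\le(1+C_2\alpha)\|\bh\|_\gr+C_2\|\bB\bh\|_2$ for all $\bh\in\mathbb{C}^N$ and $|S|=s$.
\item[(P3)] If $\|\br\|_*\le1$ and $\ell$ is an integer with $C_3(1+\|\br\|_2^2)\le\ell<R$, then $\br=\bB\bz$ for some $\bz$ with $(K-\epsilon\sqrt{\ell/R})\|\bz\|_1\le1$.
\end{enumerate}
\end{prop}

It is essential that (P3) loses no constant factor, and that the coefficient of $\|\bh\|_\gr$ in (P2) is close to one. The proof of (P3) adapts the block decomposition of \cite{MS,LPRT} and the use of $\varepsilon$-nets for random polytopes \cite{Nas}. Weights given by square roots of logarithms also appear in SLOPE \cite{SLOPE}.

\subsection{The threshold}

We can now state our main result.

\begin{thm}[Threshold for robustness to unknown errors]\label{thm:main}
Fix $\delta\in(0,2]$. Let $s\ln N=o(m)$ and $m=o(\sqrt N)$, and recall that $\kappa=\sqrt{s\ln(N/m)/m}$.
\begin{enumerate}
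\item[(i)] Assume also $\ln N=o(s)$ and $m\le sN^{o(1)}$. Take any BOS with $K\le1+(2-\delta)\kappa$ and $\xi\to0$. Then w.h.p.\ there are an $s$-sparse $\bx$ and a vector $\bn$ with exactly one nonzero entry such that, for all $0\le\eta\le\|\bn\|_2$, problem \eqref{eq:QCBP} is feasible and every minimizer satisfies
\[
\|\hat\bx(\eta)-\bx\|_2\ge\frac\delta4\sqrt{\ln(N/m)}\;(\|\bn\|_2-\eta).
\]
\item[(ii)] For large $N$, there is a BOS with $K=1+(2+\delta)\kappa$ and $\xi\le C\sqrt{m/N}$ with the following property. With probability at least $1-e^{-c_\delta m}$, for all $\bx$, $\bn$, and $\eta\ge0$, problem \eqref{eq:QCBP} is feasible and every minimizer satisfies
\[
\|\hat\bx(\eta)-\bx\|_2\le C_\delta\Big(\frac{\sigma_s(\bx)_1}{\sqrt s}+\eta+\max\{\|\bn\|_2-\eta,0\}\Big).
\]
\end{enumerate}
\end{thm}

The conditions on $s$ and $m$ hold for the choice $m\approx s\mathcal{L}$ of \cite[Theorem 6]{BAA} with a fixed failure probability, for instance when $s\approx N^a$ with $0<a<\frac12$. The order $\sqrt{\ln(N/m)}$ in (i) is optimal. Indeed, Bernoulli matrices have the restricted isometry property of order $cm/L$, so \cite[Proposition 4]{BAA} gives a matching upper bound for them. Part (ii) cannot be obtained from the quotient estimates of \cite{BA}, because the quotient of the graded system tends to infinity.

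The theorem has three limitations. It says nothing about the window $K-1=(2+o(1))\kappa$. The system in (ii) is designed for given $N$, $m$, and $s$. Finally, the signal and the error in (i) depend on the samples. The applications below do not have this last limitation.

\subsection{Applications}

\subsubsection{Fourier and Chebyshev systems}
We index these systems by $0\le j<N$, with $\phi_0\equiv1$. The Fourier system is $\phi_j(\tau)=e^{2\pi\ii j\tau}$, with $\tau$ uniform either on $\{0,\frac1N,\dots,\frac{N-1}N\}$ or on $[0,1)$, and $K=1$. The Chebyshev system is $\phi_j(\cos\vartheta)=\sqrt2\cos(j\vartheta)$ for $j\ge1$, with $\vartheta$ uniform on $[0,\pi]$, and $K=\sqrt2$.

\begin{thm}[One coefficient and one corrupted sample]\label{thm:FC}
Let $\ln N=o(m)$. Assume $m=o(\sqrt N)$ in the Fourier case and $m\le N^{2/5}$ in the Chebyshev case. Let $\bx$ be the coefficient vector of the constant function $-1$, and let $\bn=K\be_1/\sqrt m$. Then w.h.p., for all $0\le\eta\le\|\bn\|_2$, problem \eqref{eq:QCBP} is feasible and every minimizer satisfies
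\[
\|\hat\bx(\eta)-\bx\|_2\ge c\sqrt{\ln N}\,(\|\bn\|_2-\eta).
\]
\end{thm}

In particular, underestimating the noise by any fixed percentage makes the ratio of recovery error to noise unbounded.

\subsubsection{Walsh system}
Let $N=2^d$ and $\phi_j(\tau)=(-1)^{\langle j,\tau\rangle}$ for $j,\tau\in\mathbb{F}_2^d$, with $\tau$ uniform. B{\l}asiok et al.\ \cite{BLLMR} found indicators of small subspaces in the kernel of the subsampled matrix. Their construction yields a second logarithm in our problem.

\begin{prop}[A larger loss for the worst minimizer]\label{prop:walsh}
Let $d^2\le m\le N^{1/3}$, $\bx=\mathbf{0}$, and $\bn=\be_1/\sqrt m$. Then w.h.p., for all $0\le\eta\le\|\bn\|_2$, \emph{some} minimizer satisfies
\[
\|\hat\bx(\eta)-\bx\|_2\ge c\sqrt{\ln m\,\ln N}\,(\|\bn\|_2-\eta).
\]
\end{prop}

Estimate \eqref{eq:BAA} covers all minimizers, so $\mathcal{L}$ cannot in general be lowered below the order $\ln m\ln N$. The restricted isometry bounds of \cite{HR,BDJR} allow $\ln^2m\ln N$. We do not close this gap.

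\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:riesz}}

Constants in this proof may depend on $q$, and we assume $|u_j|\le\frac12$. Let $w_j$ be the product of $1+u_j(\tau_k)$ over a given set of $r\le m$ indices $k$. Put
\[
\tilde w_j=\min\{w_j,W\},\qquad\check w_j=w_j1_{\{w_j\le W/2\}}\le\tilde w_j .
\]
Taylor's formula gives $\E(1+u_j)^{1+q}\le1+(1+o(1))q(1+q)H/m$. Hence $\E w_j^{1+q}\le e^{q(1+2q)H}$ for large $N$. Since $\E w_j=1$, we get
\[
\E\check w_j\ge1-(2/W)^q\,\E w_j^{1+q}\ge1-2^q\Delta .
\]

Let $Y$ stand for either $\tilde w$ or $\check w$, and put $\rho_{jl}=r\,\E u_ju_l$. We have $\E w_jw_l=(1+\E u_ju_l)^r\le e^{\rho_{jl}}$. Treating $\rho_{jl}\le1$ and $\rho_{jl}>1$ separately,
\[
\E Y_jY_l\le\min\{e^{\rho_{jl}},W\}\le1+\rho_{jl}+W\rho_{jl}^2 .
\]
Thus $\E(Y_j-1)(Y_l-1)\le\rho_{jl}+W\rho_{jl}^2+2^{q+1}\Delta$. The matrix $(\rho_{jl})$ is positive semidefinite with norm at most $m$. Therefore $\sum_l\rho_{jl}^2\le m\rho_{jj}\le2mH$, and the matrix $(\rho_{jl}^2)$ has norm at most $2mH$. It follows that
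\begin{equation}\label{eq:lln}
\E\Big|\avg_ja_j(Y_j-1)\Big|^2\le C\Delta\avg_j|a_j|^2
\end{equation}
for nonnegative $\ba$. Splitting into four nonnegative vectors extends this to complex $\ba$. Taking the full product and $a_j=t_j$ bounds the first term in the proposition.

Now fix $k$, and let $w_j$ be the product over $\{2,\dots,m\}\setminus\{k\}$. Define $w_j'$ by
\[
\min\{w_j(1+u_j(\tau_k)),W\}=\tilde w_j+u_j(\tau_k)w_j',
\]
with $w_j'=\tilde w_j$ if $u_j(\tau_k)=0$. When $u_j(\tau_k)\ne0$, we have $0\le w_j'\le w_j$, with $w_j'=w_j$ if $w_j\le W/2$ and $w_j'=0$ if $w_j\ge2W$. In every case, $|w_j'-\tilde w_j|\le\tilde w_j-\check w_j$. With $a_j=t_ju_j(\tau_k)\chi_j(\tau_k)$, the modulus of the $k$th error is therefore at most
\[
\Big|\avg_jt_j\tilde w_j\chi_j(\tau_k)\Big|+\Big|\avg_ja_j(\tilde w_j-1)\Big|+\avg_j|a_j|\big((\tilde w_j-1)-(\check w_j-1)\big).
\]
The $w_j$ are independent of $\tau_k$, and $\E\tilde w_j^2\le W$. So the first term has second moment at most $2W/|I|$. For the other two, condition on $\tau_k$, apply \eqref{eq:lln}, and use $\E\avg_j|a_j|^2\le8H/m$. Summing over $k$ gives at most $C(Wm/|I|+H\Delta)\le CH\Delta$. \hfill$\square$

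\subsection{Proof of Proposition~\ref{prop:crit}}

\emph{An approximate solution.} For $j\in I$, put
\[
g_j=v^T\chi_j,\qquad t_j=\alpha+\sqrt{m\,\E g_j^2/(2H)},\qquad u_j=(g_j-\E g_j)/t_j .
\]
Then $m\E u_j^2\le2H$ and $|u_j|\le4\|v\|_\infty/\alpha$. By (c), $(\avg_jt_j^2)^{1/2}\le1-\alpha$. Orthonormality gives $\E|\sum a_j\chi_j|^2\le2\|\ba\|_2^2$, and hence $\E(\sum a_ju_j)^2\le2\alpha^{-2}\|v\|_\infty^2\|\ba\|_2^2$. So Proposition~\ref{prop:riesz} applies. Moreover,
\[
\avg_jt_ju_j\chi_j=\bQ v-\avg_j(\E g_j)\chi_j,
\]
and the last term has second moment at most $C/|I|\le C\Delta/m$.

Define $z_j=e^{\ii\theta}p_{(j,+)}+e^{-\ii\theta}p_{(j,-)}$ for $j\in J$, and $z_j=0$ otherwise. Put
\[
P=\sum_{j\in I}p_j,\qquad\br=K\be_1-\bB\Big(\bz+\frac\gamma s\mathbf{1}_S\Big).
\]
By (b), (d), and Markov's inequality, w.h.p.\ $\|\bz\|_1\le P\le1-\alpha+o(1)$ and $\sum_{k\ge2}|r_k|^2=o(\gamma)$. Since $b\le\phi_j(\tau_1)\le K$ on $J$, we also have
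\begin{equation}\label{eq:r1}
\alpha/2\le\re r_1\le K-\gamma f(\tau_1)-bP+O(\theta^2),\qquad\im r_1=O(\theta).
\end{equation}

\emph{An exact solution.} Let $\bG=\bB_J\bB_J^*/|J|$, where $\bB_J$ consists of the columns indexed by $J$. By orthonormality, $\E|G_{kl}|^2\le4/|J|$ for $k\ne l$. So by (a), the off-diagonal part of $\bG$ has Frobenius norm $o(1)$ w.h.p. The diagonal entries are at least $\frac14$ by (a) and (b). Thus w.h.p.\ $\|\bG^{-1}\|\le8$. Since $m/|J|=o(\gamma)$, w.h.p.\ also $\sum_{k\ge2}|G_{k1}|^2=o(\gamma)$.

Write $\br=(r_1/G_{11})\bG\be_1+\tilde\br$. Then $\tilde r_1=0$ and $\|\tilde\br\|_2^2=o(\gamma)$. The vector $\bz'=\bB_J^*\bG^{-1}\br/|J|$, extended by zero, satisfies $\bB\bz'=\br$ and
\[
\|\bz'\|_1^2\le|J|\,\|\bz'\|_2^2=\br^*\bG^{-1}\br=\frac{|r_1|^2}{G_{11}}+\tilde\br^*\bG^{-1}\tilde\br\le\frac{(\re r_1)^2}{b^2}+o(\gamma).
\]
As $\re r_1\ge\alpha/2$, this gives $\|\bz'\|_1\le\re r_1/b+o(\gamma)$. Hence $\bz''=\bz+\bz'+\frac\gamma s\mathbf{1}_S$ solves $\bA\bz''=\bn$, and \eqref{eq:r1} yields
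\[
\|\bx+\bz''\|_1-\|\bx\|_1\le-\gamma+P+\|\bz'\|_1\le1-\Gamma+o(\gamma).
\]

\emph{Comparison with a minimizer.} Let $\lambda=1-\eta/\|\bn\|_2$. The vector $\bx+\lambda\bz''$ is feasible, so convexity gives
\[
\|\hat\bx(\eta)\|_1-\|\bx\|_1\le\lambda(1-\Gamma+o(\gamma)).
\]
Let $\bh=\hat\bx(\eta)-\bx$. Feasibility gives $|(\bB\bh)_1|\ge K\lambda$, so $\|\bh\|_1\ge\lambda$. Therefore
\[
\|\hat\bx(\eta)\|_1-\|\bx\|_1\ge\|\bh\|_1-2\|\bh_S\|_1\ge\lambda-2\sqrt s\,\|\bh\|_2 .
\]
These two inequalities give \eqref{eq:crit}, because $\lambda=\sqrt m(\|\bn\|_2-\eta)/K$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Put $\alpha=\delta/30\le1/15$, and choose
\[
b=1-\alpha\kappa,\quad\gamma=(1-5\alpha)\kappa,\quad\theta^2=\kappa\Big(\frac{\ln N}{s}\Big)^{1/4},\quad
H=(1-3\alpha)L,\quad W=e^{(1-\alpha)L},\quad q=\frac\alpha2 .
\]

\emph{Choice of the corrupted sample.} Let $J(\tau)=\{j:|\phi_j(\tau)|\ge b\}$. Normalization gives $1\le b^2+(K^2-b^2)\E|J(\tau)|/N$. For large $N$ we have $1-b^2\ge\alpha\kappa$ and $K^2-b^2\le5\kappa$, so $\E|J(\tau)|\ge\alpha N/5$. Call $\tau$ good if $|J(\tau)|\ge\alpha N/10$. A sample is then good with probability at least $\alpha/10$.

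We show below that the conclusion holds with conditional probability $1-o(1)$, uniformly over good $\tau_1$. By symmetry of the rows, the failure probability is then at most $(1-\alpha/10)^{k}+k\cdot o(1)$ for each fixed $k$, which suffices. So let $\tau_1$ be good and $J=J(\tau_1)$.

Condition (a) of Proposition~\ref{prop:crit} is clear. Also $\Delta\le e^{-\alpha^2L/2}+O(Le^{-\alpha L})$. Since $L\ge\frac12\ln N$ and $\kappa=N^{-o(1)}$, condition (d) follows.

\emph{Choice of the signal.} Let $\bQ_0=\avg_{j\in J}\phi_j\phi_j^T$. Expanding the rotations gives
\[
\bQ=\cos^2\theta\;\bQ_0+\sin^2\theta\,\big((\tr\bQ_0)\mathbf{I}-\bQ_0\big).
\]
On $\mathcal{D}_1=\{\tr\bQ\ge\frac12\}$ we thus have $\|\bQ^{-1}\|\le3/\theta^2$ and $\tr(\bQ^{-1}\bQ_0)\le2/\cos^2\theta$.

Let $f_0=\avg_{j\in J}\phi_j$, so that $\int|f_0|^2d\nu=1/|J|$. For a uniformly random $s$-subset $S$ of $J$, we have $\E_Sff^T\preceq\bQ_0/s+f_0f_0^T$ pointwise. Hence
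\[
\E_S\int_{\mathcal{D}_1}f^T\bQ^{-1}f\,d\nu\le\frac{2}{s\cos^2\theta}+\frac{3}{\theta^2|J|}=\frac{2+o(1)}{s},
\]
where we used $s/\theta^2\le N^{5/8+o(1)}$.

By Hoeffding's inequality for sampling without replacement \cite{Hoe}, for each $\tau$ we have $|f-f_0|\le C\sqrt{\ln(N)/s}$ except with probability $4/N$. Also $\nu(|f_0|>s^{-1/2})\le s/|J|$. So the complement of $\mathcal{D}_2=\{|f|\le(C+1)\sqrt{\ln(N)/s}\}$ has expected measure $O(s/N)=o(1/m)$. By Markov's inequality, some $S\subseteq J$, depending only on $\tau_1$, satisfies both
\[
\int_{\mathcal{D}_1}f^T\bQ^{-1}f\,d\nu\le\frac{2(1+\alpha)}{s}\qquad\text{and}\qquad\nu(\mathcal{D}_2)=1-o(1/m).
\]

\emph{Conclusion.} Set $v=-\gamma\bQ^{-1}f$ on $\mathcal{D}_1\cap\mathcal{D}_2$, and $v=0$ elsewhere. Then $\|v\|_\infty\le C(\ln(N)/s)^{1/4}\to0$, and
\[
m\int v^T\bQ v\,d\nu\le2(1+\alpha)(1-5\alpha)^2L\le2(1-7\alpha)L\le2(1-2\alpha)^2H .
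\]
This is (c). With probability at least $1-\sqrt\xi$, all $k\ge2$ satisfy
\[
\sum_{j\in J}|\phi_j(\tau_k)|^2\ge(1-\sqrt\xi)N-K^2(N-|J|)=|J|-o(N).
\]
So w.h.p.\ $\tau_2,\dots,\tau_m\in\mathcal{D}_1\cap\mathcal{D}_2$, which gives (b). Finally $f(\tau_1)\ge b$, so
\[
\Gamma\ge2\gamma-(K-b)/b\ge(\delta-11\alpha-o(1))\kappa .
\]
The coefficient in \eqref{eq:crit} is therefore at least $(19\delta/60-o(1))\sqrt L\ge\frac\delta4\sqrt L$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:graded}}

Level $\ell$ contains at most $\beta me^\ell$ indices, and at least $\beta me^\ell/2$ if $\ell<R$.

\emph{A tail estimate.} Let $Z_j$ be independent complex random variables with
\begin{equation}\label{eq:mgf}
\E e^{\re(\bar tZ_j)}\le e^{|t|^2/4}\qquad\text{for all }t\in\mathbb{C}.
\end{equation}
The $X_j$ satisfy \eqref{eq:mgf}, because $\frac12(\cosh a+\cosh a')=\cosh\frac{a+a'}2\cosh\frac{a-a'}2\le e^{(a^2+a'^2)/4}$. Averaging \eqref{eq:mgf} over a complex Gaussian $t$ gives $\E e^{\lambda|Z_j|^2}\le1/(1-\lambda)$ for $0<\lambda<1$.

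Take $\lambda=1/(1+\alpha)$ and $Y=\sum_j(|Z_j|-(1+\alpha)\sqrt{\ell_j})_+^2$. Since $e^{\lambda(|Z|-a)_+^2}\le1+e^{\lambda|Z|^2-\lambda a^2}$ for $a\ge0$,
\[
\E e^{Y/2}\le\exp\Big(\frac2\alpha\sum_je^{-(1+\alpha)\ell_j}\Big)\le e^{2\beta m/\alpha^2}=e^{\alpha^2m/4}.
\]
Thus $\E Y\le\alpha^2m$ and $\mathbb{P}(Y>\alpha^2m)\le e^{-\alpha^2m/4}$. For every $\bh$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Z}
\sum_j|Z_j||h_j|\le(1+\alpha)\|\bh\|_\gr+\sqrt Y\,\|\bh\|_2 .
\end{equation}

\emph{Proof of (P1).} The map $\bh\mapsto\sqrt2\re(\bB\bh)$ on $\mathbb{C}^N=\mathbb{R}^{2N}$ has independent isotropic subgaussian rows. Let $T=\{\|\bh\|_2=1,\ \|\bh\|_\gr\le c_1\sqrt m\}$, where $c_1$ is a small universal constant and $\alpha\le c_1$. Applying \eqref{eq:Z} to standard complex Gaussians gives $\mathrm{w}(T)\le5c_1\sqrt m$. By \eqref{eq:dev} with $t=c_1\sqrt m$, we have $\|\bB\bh\|_2\ge\sqrt m/3$ on $T$, except with probability $2e^{-c_1^2m}$. This gives (P1) with $C_1=\max\{3,1/c_1\}$.

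\emph{Proof of (P2).} The set of $s$-sparse unit vectors has width $O(\sqrt{s\ln N})=o(\sqrt m)$ and is invariant under multiplication by $\ii$. So by \eqref{eq:dev}, except with exponentially small probability, all its elements $\ba$ satisfy
\begin{equation}\label{eq:rip}
(1-\alpha)\sqrt m\le\|\bB\ba\|_2\le(1+\alpha)\sqrt m .
\end{equation}
Fix $S$ and a unit vector $\ba$ supported on $S$, and condition on $\bB_S$. If $\bB\ba\ne\mathbf{0}$, the variables $Z_j=\langle\bB\be_j,\bB\ba\rangle/(K\|\bB\ba\|_2)$, $j\notin S$, are independent and satisfy \eqref{eq:mgf}. Hence, except with probability $e^{-\alpha^2m/4}$,
\[
|\langle\bB\bh_{\overline S},\bB\ba\rangle|\le K\|\bB\ba\|_2\,\Theta(\bh)\quad\text{for all }\bh,\qquad
\Theta(\bh):=(1+\alpha)\|\bh\|_\gr+\alpha\sqrt m\|\bh\|_2 .
\]
Take a union bound over all $S$ and all $\ba$ in an $\alpha$-net of the unit sphere of $\mathbb{C}^S$. There are at most $N^s(3/\alpha)^{2s}=e^{o(m)}$ such pairs. The norm of a linear functional is at most $(1-\alpha)^{-1}$ times its largest modulus on the net. Together with \eqref{eq:rip}, this yields
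\[
(1-\alpha)^2m\|\bh_S\|_2^2\le\langle\bB\bh-\bB\bh_{\overline S},\bB\bh_S\rangle
\le(1+\alpha)\sqrt m\,\|\bh_S\|_2\Big(\|\bB\bh\|_2+\frac{K\Theta(\bh)}{1-\alpha}\Big).
\]
Now bound $\sqrt m\|\bh\|_2$ in $\Theta(\bh)$ by (P1), and use $K\le1+\alpha$. This gives (P2).

\emph{Proof of (P3).} Let $\mathbf{X}\in(\mathbb{U}\cup\{0\})^m$ be a column $j$ of $\bB$ of level $\ell$, divided by $K_j$. By the separation theorem, it suffices to find, for every admissible $\br$ and every $\bu\in\mathbb{C}^m\setminus\{\mathbf{0}\}$, one such column with $|\langle\mathbf{X},\bu\rangle|\ge|\langle\br,\bu\rangle|$.

Let $F=\{k:|r_k|>\frac14\}$, so that $|F|\le16\|\br\|_2^2$. Since $\|\br\|_*\le1$, some $\boldsymbol\zeta\in\mathbb{U}^F$ has $|\langle\boldsymbol\zeta,\bu_F\rangle|\ge|\langle\br_F,\bu_F\rangle|$. Multiply $\bu$ by a phase so that $\langle\boldsymbol\zeta,\bu_F\rangle\ge0$. As $K^2\le2$, we have $\mathbb{P}(\mathbf{X}_F=\boldsymbol\zeta)\ge8^{-|F|}$.

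Split the remaining coordinates greedily into at most $1+16\|\br\|_2^2$ blocks $V$ with $\|\br_V\|_2^2\le\frac18$. The variable $\re\langle\mathbf{X}_V,\bu_V\rangle$ is symmetric, with variance at least $\|\bu_V\|_2^2/4$ and fourth moment at most $3\|\bu_V\|_2^4$. By the Paley--Zygmund inequality, with probability at least $1/384$,
\[
\re\langle\mathbf{X}_V,\bu_V\rangle\ge\|\bu_V\|_2/\sqrt8\ge|\langle\br_V,\bu_V\rangle| .
\]
These events are independent. So the half-space $\{\re\langle\cdot,\bu\rangle\ge|\langle\br,\bu\rangle|\}$ has measure at least $e^{-C(1+\|\br\|_2^2)}$, which exceeds $e^{-\ell/2}$ if $C_3>2C$.

Apply \eqref{eq:net} in $\mathbb{R}^{2m}$. The probability that the rescaled columns of level $\ell$ miss some half-space of measure greater than $e^{-\ell/2}$ is at most
\[
2e^{3m(\ell+1)}\,2^{-\beta me^{\ell/2}/4}\le e^{-m\ell}
\]
for $C_3\le\ell<R$, provided $C_3$ is large in terms of $\beta$. Summing over $\ell$ completes the proof. \hfill$\square$

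\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Use the graded system with $\epsilon=(2+\delta)\kappa$, and with $\alpha$ small enough for Proposition~\ref{prop:graded} and for $2(1+C_2\alpha)<2+\delta$. Then $R=L+O(1)\to\infty$. Assume (P1)--(P3). Constants may now depend on $\delta$. By (P3), $\bB$ is onto, so \eqref{eq:QCBP} is feasible.

Let $\bh=\hat\bx(\eta)-\bx$ and $\br=\bB\bh$, so that $\|\br\|_2\le\sqrt m(\eta+\|\bn\|_2)$. Let $S$ index $s$ largest entries of $\bx$. Whenever $\bB\bz=\br$, the vector $\bx+\bz$ is feasible, so $\|\bx+\bh\|_1\le\|\bx\|_1+\|\bz\|_1$. By the triangle inequality,
\begin{equation}\label{eq:cone}
\|\bh\|_1\le\|\bz\|_1+D,\qquad D:=2\|\bh_S\|_1+2\sigma_s(\bx)_1 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\|\bh\|_\gr\le C\|\br\|_2+\frac{K\sqrt R}{\epsilon}\,D .
\end{equation}

Put $\mu=\sqrt{4C_3/R}\,\|\br\|_2$, and suppose first that $\|\br\|_*\le\mu$. Then some solution $\bz$ has $\|\bz\|_1\le\mu$. This is trivial if $\br=\mathbf{0}$, and otherwise follows from (P3) applied to $\br/\mu$ and $\ell=R-1$. So $\|\bh\|_\gr\le\sqrt R\,\|\bh\|_1\le\sqrt R(\mu+D)$, which implies \eqref{eq:claim}.

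Suppose next that $\|\br\|_*>\mu$. Let $\ell=\lceil C_3(1+\|\br\|_2^2/\|\br\|_*^2)\rceil$. Then $\ell\le C_3+1+R/4<R$. Also $\sqrt\ell\,\|\br\|_*\le C\|\br\|_2$, because $\|\br\|_*\le\sqrt2\|\br\|_2$. Applying (P3) to $\br/\|\br\|_*$ gives a solution $\bz$ with $\|\bz\|_1\le\|\br\|_*$ and
\[
K\|\bz\|_1\le\|\br\|_*+\epsilon\sqrt{\ell/R}\,\|\br\|_* .
\]
By \eqref{eq:star} and \eqref{eq:cone}, the leading terms cancel:
\[
\frac{\epsilon}{\sqrt R}\|\bh\|_\gr\le K\|\bz\|_1+KD-\|\br\|_*\le\frac{C\epsilon}{\sqrt R}\|\br\|_2+KD .
\]
This proves \eqref{eq:claim}.

Inserting the value of $\epsilon$ and $\|\bh_S\|_1\le\sqrt s\|\bh_S\|_2$, we find
\[
\|\bh\|_\gr\le C\|\br\|_2+\frac{2+o(1)}{2+\delta}\Big(\sqrt m\,\|\bh_S\|_2+\sqrt{\frac ms}\,\sigma_s(\bx)_1\Big).
\]
Bound $\sqrt m\|\bh_S\|_2$ by (P2). By the choice of $\alpha$, the resulting multiple of $\|\bh\|_\gr$ can be absorbed on the left. Hence $\|\bh\|_\gr\le C(\|\br\|_2+\sqrt{m/s}\,\sigma_s(\bx)_1)$. Now (P1) gives
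\[
\|\bh\|_2\le C\big(\eta+\|\bn\|_2+\sigma_s(\bx)_1/\sqrt s\big),
\]
and the result follows from $\|\bn\|_2\le\eta+\max\{\|\bn\|_2-\eta,0\}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:FC}}

We apply Proposition~\ref{prop:crit} with $S=\{0\}$, so that $f\equiv1$, and with
\[
\theta=0,\quad\alpha=\tfrac14,\quad q=10,\quad H=\tfrac1{420}\ln N,\quad W=N^{1/10},\quad\gamma=c_0\sqrt{\ln(N)/m},
\]
where $c_0$ is a small universal constant. The normalization of phases leaves $\phi_0$ unchanged.

In the Fourier case, take $J=\{0,\dots,N-1\}$ and $b=1$. In complex notation, $\bQ v=\frac12(v+\bar v\avg_j\phi_j^2)$, and $\int|\avg_j\phi_j^2|^2d\nu\le2/N$. So $\tr\bQ=1$, and $\|\bQ^{-1}\|\le4$ outside a set of measure at most $8/N$. Put $v=0$ on that set and $v=-\gamma\bQ^{-1}f$ elsewhere.

In the Chebyshev case, let $\tau_1=\cos\vartheta_1$ and $b=\sqrt2(1-\gamma/4)$, and let $J$ be the set of $1\le j<N$ with $|\cos(j\vartheta_1)|\ge1-\gamma/4$. By the pigeonhole principle, some arc of length $\sqrt{\gamma/2}$ contains $j\vartheta_1$ for at least $cN\sqrt\gamma$ indices $j$. Subtracting the smallest of these indices from the others shows $|J|\ge cN\sqrt\gamma-1\ge c'N^{9/10}$. The function $\tr\bQ=1+\avg_{j\in J}\cos(2j\vartheta)$ has mean $1$ and variance $1/(2|J|)$. So it is at least $\frac12$ outside a set of measure at most $2/|J|$. Put $v=0$ on that set, and elsewhere let $v$ be the real number $-\gamma/\tr\bQ$. Since the $\phi_j$ are real, $\bQ v=-\gamma f$ there.

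In both cases (a) and (b) hold. Also $|v|\le4\gamma$, which gives (c) for small $c_0$. Since $m/|J|=O(N^{-1/2})$, we have $H\Delta\le N^{-2/5+o(1)}$, while $\gamma\ge c_0N^{-1/4}$. This gives (d). Finally $\Gamma\ge\gamma$. All these bounds are uniform in $\tau_1$, so \eqref{eq:crit} proves the theorem. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:walsh}}

Let $k$ be the least positive integer with $20m\le2^kkd$. Since $d\le\sqrt m$, for large $N$ we have $c\ln m\le k\le\log_2m\le d/3$. By minimality, $m/2^k\ge(k-1)d/40\ge c\ln m\ln N$.

Following the second moment argument of \cite{BLLMR}, let $Z$ count the $k$-dimensional subspaces $U\subseteq\mathbb{F}_2^d$ such that $\tau_l+\tau_1\notin U^\perp$ for all $l\ge2$. The vectors $\tau_l+\tau_1$ are independent and uniform. If $\dim(U\cap U')=i$, the probability that both subspaces are counted, divided by the product of the individual probabilities, is
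\[
\Big(1+\frac{(2^i-1)4^{-k}}{(1-2^{-k})^2}\Big)^{m-1}\le\exp\Big(\frac{4mi}{2^kk}\Big)\le e^{di/5}.
\]
Here we used $2^i-1\le2^ki/k$. For given $U$ and uniformly random $U'$, a union bound over linearly independent $i$-tuples in $U$ gives
\[
\mathbb{P}(\dim(U\cap U')\ge i)\le2^{ki}2^{-(d-k)i}\le2^{-di/3}.
\]
Since $e^{1/5}<2^{1/3}$, we obtain $\E Z^2/(\E Z)^2\to1$. So $Z>0$ w.h.p.

For a counted subspace $U$, put $z_j=2^{-k}\phi_j(\tau_1)1_U(j)$. Then $\bB\bz=\be_1$ and $\|\bz\|_1=1$. With $\lambda=\sqrt m(\|\bn\|_2-\eta)$, the vector $\lambda\bz$ is feasible. The first row shows that every feasible vector has $\ell^1$ norm at least $\lambda$. So $\lambda\bz$ is a minimizer, and $\|\lambda\bz\|_2=\sqrt{m/2^k}\,(\|\bn\|_2-\eta)$. \hfill$\square$

\end{document}
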